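\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Privacy Budgeting under Geo-Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A privacy filter lets an analyst choose mechanisms adaptively until a user's budget runs out. We show that enforcing concentrated geo-privacy (CGP) in this way can cost a polynomial factor in accuracy in the local model. Suppose two users hold points in $\R^d$, and their distance is to be estimated with probability $0.9$. Under a filter with budget $B$, the optimal additive error is $\Theta(d^{1/4}/\sqrt B)$, even with arbitrary CGP mechanisms and arbitrarily many rounds. Up to a factor $O(\sqrt{\log d})$, the lower bound holds for every protocol whose continuation after each message is still $B$-CGP. Yet we give a protocol that is $B$-CGP against every analyst and has error $O(1/\sqrt B)$, as with a trusted curator.

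For $n\ge2$ users in a ball of radius $1/\sqrt B$, we also determine the optimal error for the norm of the centroid, among all interactive protocols that are $B$-CGP against every analyst. It is $\Theta(\min(n,d)^{1/4}/\sqrt{nB})$, which filters attain when $n\ge d$. Further applications are the optimal budget for proximity testing in every finite metric space, up to constants, and nearest neighbor search with a private query point and dimension-free error.
\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} limits how much the output distribution of an algorithm may change when one record changes. Geo-privacy (GP) \cite{CABP} replaces records by points of a metric space, and lets the permitted change grow with their distance. It suits the local model, where each user privatizes her own location, image or feature vector before an untrusted analyst sees it. Its concentrated variant, CGP \cite{LY23}, admits Gaussian noise and composes better.

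Most private algorithms are assembled from small steps, each paid for out of a budget. Liang and Yi \cite{LY26} developed a general form of this approach for geo-privacy. In every round the analyst chooses users, a mechanism and its privacy parameter, in view of all earlier answers. A \emph{privacy filter} stops a user before her parameters add up to more than $B$. They ask how the budget should be spent to maximize utility, and obtain savings for range counting, kernel density estimation and nearest neighbors. Each of these queries is specified by a public range or point. A user can then privatize a single number, her distance to it, with noise that does not depend on the dimension.

Behind the question of how to spend a budget lies a more basic one: \textit{Can the best accuracy allowed by $B$-CGP always be reached by spending a budget of $O(B)$ one message at a time?}

For one user and one query the answer is trivially yes, since the best mechanism is a single message. We show that the answer is no for two users, and for the simplest query in which both points are private: their Euclidean distance. The optimal additive errors in $\R^d$, at success probability $0.9$, are as follows (Theorem~\ref{thm:distance}).
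\begin{center}
\begin{tabular}{ll}
\hline
Protocols & Optimal error\\
\hline
pure $\varepsilon$-GP & $\Theta(\sqrt d/\varepsilon)$\\
arbitrary CGP mechanisms under a filter with budget $B$ & $\Theta(d^{1/4}/\sqrt B)$\\
$B$-budgeted & $\Omega(d^{1/4}/\sqrt{B\log 2d})$, $O(d^{1/4}/\sqrt B)$\\
all $B$-CGP protocols & $\Theta(1/\sqrt B)$\\
\hline
\end{tabular}
\end{center}
Here a protocol is \emph{$B$-budgeted} if, after any history, the rest of the interaction is $B$-CGP. This says only that the remaining budget never exceeds the initial one. The class includes filters with separate accounts for all pairs of points. It also includes, with $B=2\varepsilon^2$, every stateful $\varepsilon$-GP mechanism, such as the sparse vector technique. So a protocol with optimal error must, for some analyst, pass through a state in which the privacy cost still to come is $\Omega(\sqrt d/\log 2d)$ times the cost of the whole protocol.

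The results rest on three components.
\begin{enumerate}
\item \emph{A lower bound method for interactive protocols} (Section~\ref{sec:lower}). A protocol detects correlation between users only to the extent that the gradients of their log-likelihoods overlap. These gradients are martingales, and each privacy class bounds their overlap differently (Theorem~\ref{thm:overlap}).
\item \emph{Shared projections} (Section~\ref{sec:shared}). Two users sample a direction together, and each releases a noisy projection onto it. This is CGP with no dependence on $d$, even if the analyst and the other user cheat. It needs neither trusted randomness nor cryptography.
\item \emph{Applications} (Section~\ref{sec:apps}). Besides the table above, we settle the norm of the centroid of $n$ points in a ball of radius $1/\sqrt B$. Filters are optimal when $n\ge d$, and otherwise lose a factor $\Theta(\min(n,d/n)^{1/4})$ (Theorem~\ref{thm:centroid}). In every finite metric space, the optimal budget for proximity testing is determined by an embedding into Hilbert space (Theorem~\ref{thm:metric}). In $\R^d$, the nearest of $n$ users to a private query point can be found with additive error $O(\log^{5/2}n/\sqrt B)$, whereas filters need $\Omega(d^{1/4}/\sqrt B)$ (Theorem~\ref{thm:nn}).
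\end{enumerate}

Finally, two remarks on scope. Privacy is always required against every analyst, including one who deviates from the protocol. Also, the obstruction concerns accounting that remains valid after each message. A shared projection can be charged to the filter of \cite{LY26} as one indivisible exchange of many messages, and this is how our protocols use it.

\section{Related Work}
Privacy filters were introduced in \cite{RRUV}, developed for R\'enyi DP and individual accounting in \cite{FZ}, and extended to metric spaces and many users in \cite{LY26}. Recent work asks which filters are valid \cite{RHL}, and combines filters with target charging \cite{LCC}. We ask instead what a valid filter cannot do. Guarantees with an additive $\delta$, as in \cite{LCC}, are outside our model.

The closest separation is that of Joseph, Mao, Neel and Roth \cite{JMNR}, strengthened in \cite{JMR}. They show that a locally $\varepsilon$-DP protocol can be more powerful when its per-round parameters add up to much more than $\varepsilon$. Their protocols are pure, hence budgeted in our sense, so that kind of saving does not escape our lower bound. McGregor et al.\ \cite{MMP} separate two-party DP from central DP for the Hamming distance. Gradients of log-likelihoods were used for local privacy lower bounds in \cite{BCO}, through the trace of the Fisher information. Our bounds depend on inner products between the gradients of different users. Correlated Gaussian inputs also serve as hard instances in communication complexity \cite{HLPS}.

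Noisy random projections for private distance estimation are due to Kenthapadi et al.\ \cite{KKMM}, and were improved by Stausholm \cite{Sta}. In those works neighboring inputs are close in $\ell_1$, so a fixed projection can have small sensitivity. For the Euclidean metric, a projection to $k$ dimensions that preserves typical lengths has Lipschitz constant $\Omega(\sqrt{d/k})$. Privacy must then come from the randomness of the projection, which the analyst cannot be trusted to supply. We generate it with the sampling protocol of Goldreich, Goldwasser and Linial \cite{GGL}. Theorem~\ref{thm:metric} is a privacy counterpart of the link between sketching and embedding in \cite{AKR}. Other borrowed tools are credited where they appear.

\section{Preliminaries}
\subsection{Definitions, Notation and Mechanisms}
The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. The R\'enyi divergence is $D_\alpha(P'\|P)=\frac1{\alpha-1}\log\E_P[(dP'/dP)^\alpha]$.

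\begin{definition}[\cite{CABP,LY23}]
A mechanism $M$ on a metric space $(U,\dist)$ is \emph{$\varepsilon$-GP} if, for all $x,x'$, the laws of $M(x)$ and $M(x')$ have density ratio within $e^{\pm\varepsilon\dist(x,x')}$. It is \emph{$\rho$-CGP} if $D_\alpha(M(x')\|M(x))\le\alpha\rho\dist(x,x')^2$ for all $x,x'$ and all $\alpha>1$.
\end{definition}

Let $f:U\to\R^k$ be $1$-Lipschitz. Adding $\mathcal N(0,I/(2\rho))$ to $f$ is $\rho$-CGP, and adding noise with density proportional to $e^{-\varepsilon\|z\|}$ is $\varepsilon$-GP \cite{CABP,LY23}. We write $\Lap(b)$ for Laplace noise of scale $b$.

\begin{fact}[\cite{BS}]\label{fact:pure}
If $dP'/dP\in[e^{-\xi},e^{\xi}]$, then $D_\alpha(P'\|P)\le\min(\xi,\alpha\xi^2/2)$ for all $\alpha>1$.
\end{fact}

\begin{fact}[{\cite[Theorem 4.4]{LY26}}]\label{fact:comp}
Suppose a user runs a sequence of mechanisms, where the $j$-th is $\rho_j$-CGP and is chosen, together with $\rho_j$, from the earlier history. If $\sum_j\rho_j\le B$ always, the composition is $B$-CGP.
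\end{fact}

\begin{fact}\label{fact:sqrt}
Let $a>0$ and $D\ge0$. If $|Y-D^2|\le aD+a^2$, then $|\sqrt{Y_+}-D|\le2a$, where $Y_+=\max(Y,0)$.
\end{fact}
\begin{proof}
The left side is at most $|Y-D^2|/D$ and at most $|Y-D^2|^{1/2}$. Use the first bound if $D\ge a$ and the second otherwise.
\end{proof}

\subsection{Protocols and Budgets}
User $i\in[n]$ holds $x_i\in U$. In each round the analyst sends a request to one user. She replies by a randomized rule that depends on her point and on her conversation so far. This covers users with hidden state, by taking the rule to be the conditional law of the reply. Messages lie in standard Borel spaces, and the transcript includes the analyst's coins. A protocol specifies the users' rules and an honest analyst, who halts almost surely with an output. It has \emph{error} $\gamma$ if, on every input, the output is within $\gamma$ of the true answer with probability at least $0.9$.

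For the privacy of one user, we allow an arbitrary analyst, who also controls all other users. Let $\F_t$ be generated by the transcript up to and including request $t+1$. For two possible points $x,x'$ of the user, let $\ell_t=\ell_t(x,x')$ be the product, over her replies in rounds $1,\dots,t$, of the density of the reply under $x'$ relative to $x$. This is the likelihood ratio on $\F_t$. As a function of the transcript, it does not depend on the analyst.

\begin{definition}\label{def:classes}
A protocol is \emph{$B$-CGP} (resp.\ \emph{$\varepsilon$-GP}) if, for every user, every analyst and every $T$, the first $T$ rounds form a $B$-CGP (resp.\ $\varepsilon$-GP) mechanism in that user's point. We define two subclasses of $B$-CGP protocols. Each condition must hold almost surely, for every user, analyst, $T$ and pair $x,x'$, and for all $\alpha>1$. Write $\delta=\dist(x,x')$.
\begin{enumerate}
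\item The protocol is \emph{$B$-filtered} if there are $\F_{t-1}$-measurable charges $r_t\ge0$ with $\sum_t r_t\le B$ and
\[\E_x[(\ell_t/\ell_{t-1})^\alpha\mid\F_{t-1}]\le e^{\alpha(\alpha-1)r_t\delta^2}\qquad(1\le t\le T).\]
\item The protocol is \emph{$B$-budgeted} if
\[\E_x[(\ell_T/\ell_t)^\alpha\mid\F_t]\le e^{\alpha(\alpha-1)B\delta^2}\qquad(0\le t\le T).\]
\end{enumerate}
\end{definition}
The charges may depend on the pair $x,x'$. The CGP filter of \cite{LY26} is the case where they do not.

\begin{lemma}
A $B$-filtered protocol is $B$-budgeted. An $\varepsilon$-GP protocol is $2\varepsilon^2$-budgeted.
\end{lemma}
\begin{proof}
In the first case $\ell_t^\alpha\exp(-\alpha(\alpha-1)\delta^2\sum_{s\le t}r_s)$ is a supermartingale, and the charges after time $t$ total at most $B$. In the second case $\ell_t$ and $\ell_T$ lie within $e^{\pm\varepsilon\delta}$. Apply Fact~\ref{fact:pure} conditionally on $\F_t$, with $\xi=2\varepsilon\delta$.
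\end{proof}

\section{Lower Bounds for Privacy Budgeting}\label{sec:lower}
In this section we fix a $B$-CGP protocol for $n\ge2$ users, with points in the ball of radius $R<\infty$ about the origin of $\R^d$. We stop it after $T$ rounds. We extend it to $\R^d$ by having each user first project her point onto the ball. Projection is $1$-Lipschitz, so every condition of Definition~\ref{def:classes} is preserved. Let $P_x$ be the law of the transcript on input $x=(x_1,\dots,x_n)$, and let $\ell^i_t$ be the likelihood ratio of user $i$.

\subsection{Scores, Martingales and Gaussian Inputs}
The \emph{score} of a user is the gradient of the log-likelihood of her replies. It exists without any smoothness assumption on the protocol.

\begin{lemma}\label{lem:score}
There is a set of full measure in $\R^d$, whose points we call regular, with the following property. If $x_1,\dots,x_n$ are regular, there are random vectors $S^i_t\in\R^d$ with $S^i_0=0$ such that, for all $v\in\R^d$, $s\le t$ and $p<\infty$,
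\begin{equation}\label{eq:score}
\frac1\delta\left(\frac{\ell^i_t(x_i,x_i+\delta v)}{\ell^i_s(x_i,x_i+\delta v)}-1\right)\longrightarrow\ip{S^i_t-S^i_s}{v}\quad\text{in }L^p(P_x)\text{ as }\delta\to0.
\end{equation}
Under $P_x$, the process $S^i_t$ is a martingale, and it moves only in rounds where user $i$ replies.
\end{lemma}

Write $S^i=S^i_T$, and define the \emph{overlap}
\[W=\sum_{i<j}\ip{S^i}{S^j}.\]
For $\sigma>0$ and $-1/(n-1)\le\theta\le1$, let $X^\theta=(X_1,\dots,X_n)$ be centered and jointly Gaussian, with $\operatorname{Cov}(X_i)=\sigma^2I$ and $\operatorname{Cov}(X_i,X_j)=\theta\sigma^2I$ for $i\ne j$. The overlap controls how well the protocol can detect $\theta$.

\begin{lemma}\label{lem:interp}
Suppose $\E_x|W|\le K$ for all regular inputs $x$. Then every event $\mathcal E$ of the transcript satisfies
\[\bigl|\E P_{X^\theta}(\mathcal E)-\E P_{X^{\theta'}}(\mathcal E)\bigr|\le|\theta-\theta'|\,\sigma^2K.\]
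\end{lemma}
Both lemmas are proved in Appendix~\ref{app:score}. Next we show that the scores are jointly sub-Gaussian. This is an infinitesimal form of Lyu's concurrent composition theorem for R\'enyi DP \cite{Lyu}, and we give a direct proof.

\begin{lemma}\label{lem:subg}
For regular $x$ and all $v_1,\dots,v_n\in\R^d$,
\[\E_x\exp\Bigl(\sum_i\ip{S^i}{v_i}\Bigr)\le\exp\Bigl(B\sum_i\|v_i\|^2\Bigr).\]
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1)$ and $N>0$. Let $f_i$ be $\delta^{-1}\log\ell^i_T(x_i,x_i+\delta v_i)$, truncated to $[-N,N]$. Let $Q$ be the law with density proportional to $e^{\sum_i f_i}$ relative to $P_x$. Then
\[\log\E_xe^{\sum_if_i}=\sum_i\E_Qf_i-\KL(Q\|P_x).\]
Expand the divergence by the chain rule, and let $\kappa_i$ be the total contribution of the replies of user $i$. All contributions are nonnegative, so $\KL(Q\|P_x)\ge\sum_i\kappa_i$.

Consider an analyst who talks to the real user $i$, holding $x_i$, and draws every other entry of the transcript from its conditional law under $Q$ given the past. Let $P^i$ be the resulting law. The chain rule gives $\KL(Q\|P^i)=\kappa_i$. By the Donsker--Varadhan inequality, and then CGP of order $1/\delta$ against this analyst,
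\[\E_Qf_i-\kappa_i\le\log\E_{P^i}e^{f_i}\le\log\bigl(e^{B\|v_i\|^2}+e^{-N}\bigr).\]
Sum over $i$. Let $N\to\infty$ and then $\delta\to0$, using \eqref{eq:score} and Fatou's lemma.
\end{proof}

If $\E e^{\lambda Y}\le e^{\kappa\lambda^2}$ for all real $\lambda$, then $\E Y^4\le C\kappa^2$. Applying this to each coordinate, and using the triangle inequality in $L^2$, we get for every set $J$ of users
\begin{equation}\label{eq:fourth}
\Bigl(\E_x\Bigl\|\sum_{i\in J}S^i\Bigr\|^4\Bigr)^{1/2}\le CB|J|d.
\end{equation}

\subsection{Bounding the Overlap}
\begin{theorem}\label{thm:overlap}
At every regular input, $(\E_xW^2)^{1/2}$ is at most
\begin{enumerate}
\item $\varepsilon^2$, if the protocol is $\varepsilon$-GP and $n=2$;
\item $CBn\sqrt d$, if it is $B$-filtered;
\item $CBn\sqrt d\,\log2d$, if it is $B$-budgeted;
\item $CB\sqrt{nd(n+d)}$, for every $B$-CGP protocol.
\end{enumerate}
\end{theorem}

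These bounds depend on neither $T$ nor $R$. Part 1 is immediate, since \eqref{eq:score} gives $\|S^i\|\le\varepsilon$. For the other parts, put
\[m^i_t=\sum_{j\ne i}S^j_t,\qquad A^i_t=\E\bigl[(S^i_t-S^i_{t-1})(S^i_t-S^i_{t-1})^\top\mid\F_{t-1}\bigr].\]
Only one score moves in each round. Hence $\sum_{i<j}\ip{S^i_t}{S^j_t}$ is a martingale, whose increment is $\ip{S^i_t-S^i_{t-1}}{m^i_{t-1}}$ when user $i$ replies. It follows that
\begin{equation}\label{eq:qv}
\E W^2=\sum_i\E\sum_t\ip{A^i_tm^i_{t-1}}{m^i_{t-1}}.
\end{equation}

\subsubsection{Filtered protocols}
Fix $i$ and a unit vector $v$. Apply the filter condition with $\alpha=2$ to the pair $x_i,x_i+\delta v$:
\[\sum_t\E[(\ell^i_t/\ell^i_{t-1}-1)^2\mid\F_{t-1}]\le\sum_t(e^{2r_t\delta^2}-1)\le e^{2B\delta^2}-1.\]
Divide by $\delta^2$ and let $\delta\to0$. Using \eqref{eq:score} for a countable dense set of $v$, we obtain $\sum_tA^i_t\preceq2BI$ almost surely. The matrix $A^i_t$ is positive semidefinite and $\F_{t-1}$-measurable, and $m^i_{t-1}=\E[m^i_T\mid\F_{t-1}]$. So Jensen's inequality gives
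\[\E\sum_t\ip{A^i_tm^i_{t-1}}{m^i_{t-1}}\le\E\sum_t\ip{A^i_tm^i_T}{m^i_T}\le2B\,\E\|m^i_T\|^2\le CB^2nd.\]
With \eqref{eq:qv}, this proves part 2.

\subsubsection{Budgeted protocols}
The same limit now bounds only the conditional covariance of $S^i_T-S^i_t$:
\[\E\Bigl[\sum_{s>t}A^i_s\Bigm|\F_t\Bigr]\preceq2BI.\]
This is a matrix Carleson condition. The next lemma is a variant of the matrix Carleson embedding theorem, known for dyadic martingales \cite{Katz,NPTV}. Appendix~\ref{app:carleson} proves it for arbitrary filtrations.

\begin{lemma}\label{lem:carleson}
Let $(m_t)_{t\le T}$ be a martingale in $\R^d$ with $m_0=0$, and let $V=(\E\|m_T\|^4)^{1/2}<\infty$. Let $A_t\succeq0$ be $\F_{t-1}$-measurable, with $\E[\sum_{s>t}A_s\mid\F_t]\preceq I$ for all $t\ge0$. Then
\[\E\sum_t\ip{A_tm_{t-1}}{m_{t-1}}\le CV\log^22d.\]
\end{lemma}
Apply the lemma to $m^i_t$ and $A^i_t/(2B)$. By \eqref{eq:fourth} we have $V\le CBnd$, so \eqref{eq:qv} gives part 3.

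\subsubsection{All CGP protocols}
Here nothing is known about the intermediate states, so we work at the final time. Expand $W^2$ as a sum over two pairs $\{i,j\}$ and $\{k,l\}$. If the pairs are disjoint, then $\ip{S^i_t}{S^j_t}\ip{S^k_t}{S^l_t}$ is linear in each of four martingales, at most one of which moves per round. It is therefore a martingale, with mean zero. The remaining terms give
\[\E W^2=\sum_i\E\ip{S^i}{m^i_T}^2-\sum_{i<j}\E\ip{S^i}{S^j}^2\le\sum_i\E\ip{S^i}{m^i_T}^2.\]
Let $\mathbf S$ be the $n\times d$ matrix with rows $S^i$, and let $m=\sum_iS^i$. Since $\ip{S^i}{m^i_T}=\ip{S^i}{m}-\|S^i\|^2$,
\begin{equation}\label{eq:final}
\E W^2\le2\,\E\bigl[\|\mathbf S\|_{\rm op}^2\|m\|^2\bigr]+2\sum_i\E\|S^i\|^4.
\end{equation}
For unit vectors $w\in\R^n$ and $v\in\R^d$, Lemma~\ref{lem:subg} gives $\Pr[w^\top\mathbf Sv>u]\le e^{-u^2/(4B)}$. The operator norm is at most twice the maximum of $w^\top\mathbf Sv$ over $1/4$-nets of the two spheres, which need at most $9^n$ and $9^d$ points. A union bound and integration give $\E\|\mathbf S\|_{\rm op}^4\le CB^2(n+d)^2$. By Cauchy--Schwarz and \eqref{eq:fourth}, the right side of \eqref{eq:final} is at most $CB^2((n+d)nd+nd^2)$. This proves part 4, and completes the proof of Theorem~\ref{thm:overlap}.

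\subsection{From Overlap to Error}
Write $\bar x=\frac1n\sum_ix_i$.

\begin{corollary}\label{cor:error}
Suppose a protocol estimates $\|\bar x\|$ with error $\gamma$ on the ball of radius $R$, and let $K$ be a bound from Theorem~\ref{thm:overlap} that applies to it. Then
\[\gamma\ge c\sqrt d\,\min\Bigl(\frac1{\sqrt K},\frac R{\sqrt{d+\log n}}\Bigr).\]
\end{corollary}
\begin{proof}
Let $\sigma^2=\min\bigl(1/(10K),\,R^2/(2d+3\log(100n))\bigr)$. We have $\Pr[\chi_d^2\ge2d+3s]\le e^{-s}$ \cite{LM}. So all points of $X^\theta$ lie in the ball with probability at least $0.99$.

For $\theta=-1/(n-1)$ the centroid is zero. For $\theta=1$ its norm is distributed as $\sigma\chi_d$. The Chernoff bound $\Pr[\chi_d^2\le ud]\le(eu)^{d/2}$, with $u=1/400$, shows that this norm is at least $\sigma\sqrt d/20$ with probability at least $0.91$.

Suppose $\gamma<\sigma\sqrt d/40$. Let $\mathcal E$ be the event that the protocol halts within $T$ rounds with output at most $\sigma\sqrt d/40$. For large $T$, its probability is at least $0.88$ under the first distribution and at most $0.2$ under the second. But Lemma~\ref{lem:interp} bounds the difference by $2\sigma^2K\le0.2$.
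\end{proof}

\section{Privatization via Shared Projections}\label{sec:shared}
For two users, Theorem~\ref{thm:overlap} leaves room for an overlap of order $Bd$. To reach it, both users should reveal information along the same random direction, which no one else can steer.

\subsection{Selecting a Direction}
Algorithm~\ref{alg:select} is the alternating sampling protocol of \cite{GGL}. We identify $\mathbb F_2^d$ with $\{\pm1\}^d$. The analyst relays the messages. Each user computes $g$ from her own view, replacing any illegal message by a fixed legal one.

\begin{algorithm}[h]
\caption{\textsc{Select}, run by two users}\label{alg:select}
\begin{algorithmic}[1]
\State $H_0\gets\mathbb F_2^d$
\For{$t=1,\dots,d$, with the users exchanging roles at every step}
\State one user announces a uniformly random linear functional $h$ that is not constant on $H_{t-1}$
\State the other announces a uniformly random bit $\beta$
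\State $H_t\gets\{z\in H_{t-1}:h(z)=\beta\}$
\EndFor
\State output the unique point $g$ of $H_d$
\end{algorithmic}
\end{algorithm}

When everyone is honest, $g$ is uniform. Bounds of the following kind go back to \cite{GGL}, and Appendix~\ref{app:select} gives a short proof.

\begin{lemma}\label{lem:select}
For either user and every analyst, the vector $g$ that she computes satisfies $\Pr[g\in G]\le10\sqrt{|G|/2^d}$ for every fixed $G\subseteq\{\pm1\}^d$. Consequently, $\E\exp(\ip gv^2/64)\le2$ for every fixed unit vector $v$.
\end{lemma}

\subsection{Accounting for Random Sensitivity}
\begin{lemma}\label{lem:random}
Suppose a user takes part in an exchange that does not use her point, and then sends one message. Suppose that, given the exchange, the laws of this message under $x$ and $x'$ have density ratio within $e^{\pm\xi}$. If
\[\E\exp\bigl(\xi^2/(\rho\dist(x,x')^2)\bigr)\le e\]
for every analyst and all $x\ne x'$, then the whole interaction is $\rho$-CGP.
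\end{lemma}
\begin{proof}
Put $a^2=\rho\dist(x,x')^2$ and $\lambda=\alpha-1$. The exchange has the same law under $x$ and $x'$, so Fact~\ref{fact:pure} gives
\[\E_x\ell_T^\alpha\le\E\exp\bigl(\min(\alpha\lambda\xi^2/2,\ \lambda\xi)\bigr).\]
If $\alpha\lambda a^2\le2$, use the first term. Jensen's inequality bounds the result by $e^{\alpha\lambda a^2/2}$. Otherwise use $\lambda\xi\le\xi^2/a^2+\lambda^2a^2/4$, which bounds it by $e^{1+\lambda^2a^2/4}\le e^{\alpha\lambda a^2}$.
\end{proof}

In a \emph{shared projection of scale $b$}, two users run \textsc{Select}, and then each releases $\ip g{x_i}+\Lap(b)$ with independent noise. Taking $\xi=|\ip g{x-x'}|/b$ in the last two lemmas gives:

\begin{theorem}\label{thm:shared}
A shared projection of scale $b$ is $(64/b^2)$-CGP for both users.
\end{theorem}

\begin{remark}
Once $g$ is known, the remaining message has CGP parameter $d/(2b^2)$, because $\|g\|=\sqrt d$. So the exchange is not $O(1/b^2)$-budgeted. It is private because the pairs $x,x'$ that suffer this loss cannot be arranged in advance. For each fixed analyst and earlier history, the complete exchange is a $(64/b^2)$-CGP mechanism. Complete exchanges therefore compose by Fact~\ref{fact:comp}.
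\end{remark}

\section{Applications}\label{sec:apps}
\subsection{Distance between Two Users}
\begin{theorem}\label{thm:distance}
For every $d\ge1$, the optimal error for $\|x_1-x_2\|$ on $\R^d$ is
\begin{enumerate}
\item $\Theta(\sqrt d/\varepsilon)$ among $\varepsilon$-GP protocols;
\item $\Theta(d^{1/4}/\sqrt B)$ among $B$-filtered protocols;
\item between $cd^{1/4}/\sqrt{B\log2d}$ and $Cd^{1/4}/\sqrt B$ among $B$-budgeted protocols;
\item $\Theta(1/\sqrt B)$ among all $B$-CGP protocols.
\end{enumerate}
\end{theorem}

If the second user negates her point, the distance becomes $2\|\bar x\|$. All four lower bounds then follow from Corollary~\ref{cor:error}, with $n=2$ and $R$ large. We turn to the upper bounds.

\subsubsection{Private Distance: Baseline Methods}\label{sec:baseline}
\paragraph{Point Privatization.} We describe this method for $\|\bar x\|$ and any $n$. Each user releases $x_i+\mathcal N(0,I/(2B))$, which is $B$-filtered. The average $\tilde x$ of the releases has law $\mathcal N(\bar x,\nu^2I)$, where $\nu^2=1/(2nB)$. So $\|\tilde x\|^2-d\nu^2$ has mean $\|\bar x\|^2$ and variance $4\nu^2\|\bar x\|^2+2d\nu^4$. Chebyshev's inequality and Fact~\ref{fact:sqrt} give error $O(d^{1/4}/\sqrt{nB})$. This proves parts 2 and 3.

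\paragraph{Subspace Privatization.} Under pure GP, the users privatize their projections onto a random subspace chosen by the analyst. Appendix~\ref{app:pure} shows that this proves part 1.

\subsubsection{Private Distance via Shared Projections}
Let $D=\|x_1-x_2\|$. Using more projections reduces the sampling error but increases the noise. About $1+BD^2$ of them balance the two, so Algorithm~\ref{alg:distance} first estimates $D$ roughly.

\begin{algorithm}[h]
\caption{Private distance, with $s^2=128/B$}\label{alg:distance}
\begin{algorithmic}[1]
\Function{Stage}{$k$}
\State run $k$ shared projections of scale $s\sqrt k$
\State let $w_l$ be the difference of the two releases in projection $l$
\State \Return $\frac1k\sum_lw_l^2$
\EndFunction
\State $Q_1\gets\textsc{Stage}(400)$
\State $k\gets\lceil Q_1/s^2\rceil$ and $Q_2\gets\textsc{Stage}(k)$
\State output $\sqrt{(Q_2-4s^2k)_+}$
\end{algorithmic}
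\end{algorithm}

Each user takes part in only two stages. Whatever $k$ the analyst announces, a stage costs $k\cdot64/(s^2k)=B/2$ by Theorem~\ref{thm:shared}. So the protocol is $B$-CGP.

For accuracy, let $b=s\sqrt k$. The $w_l$ are independent copies of $w=\ip g{x_1-x_2}+\zeta$, where $g$ is uniform and $\zeta$ is independent and symmetric, with $\E\zeta^2=4b^2$ and $\E\zeta^4=72b^4$. Hence
\[\E w^2=D^2+4b^2,\qquad\E w^4\le3D^4+24D^2b^2+72b^4\le5(\E w^2)^2.\]
By Chebyshev's inequality, with probability at least $0.96$ a stage returns a value within $10(D^2+4s^2k)/\sqrt k$ of $D^2+4s^2k$.

With probability at least $0.92$ this happens in both stages. Put $\Lambda=D^2+1600s^2$. Then $Q_1\in[\Lambda/2,3\Lambda/2]$, so the second stage has $\Lambda/2\le s^2k\le2\Lambda$. Therefore
\[|Q_2-4s^2k-D^2|\le90\Lambda/\sqrt k\le128s\sqrt\Lambda\le128s(D+40s).\]
By Fact~\ref{fact:sqrt}, the error is at most $256s=O(1/\sqrt B)$. This completes the proof of Theorem~\ref{thm:distance}.

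\subsection{Norm of the Centroid}
With many users, each has little influence on a common direction. The next theorem measures the effect. Its query includes the distance between the means of two equally large groups, if one group negates its points.

\begin{theorem}\label{thm:centroid}
Let $n\ge2$ users hold points in the ball of radius $1/\sqrt B$ about the origin of $\R^d$. The optimal error for $\|\bar x\|$ is
\[\Theta\Bigl(\frac{\min(n,d)^{1/4}}{\sqrt{nB}}\Bigr)\text{ among $B$-CGP protocols,}\qquad
\Theta\Bigl(\frac{\min(n^2,d)^{1/4}}{\sqrt{nB}}\Bigr)\text{ among $B$-filtered protocols.}\]
The $B$-budgeted protocols improve on the second rate by at most a factor $O(\sqrt{\log2d})$.
\end{theorem}
\begin{proof}
For the lower bounds, apply Corollary~\ref{cor:error} with $R=1/\sqrt B$. Since $d/\log n\ge\sqrt d/n$, the term $R\sqrt{d/(d+\log n)}$ is at least a constant times the second rate, which is at least the first. By parts 4, 2 and 3 of Theorem~\ref{thm:overlap}, the term $\sqrt{d/K}$ has order
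\[\frac{\min(n,d)^{1/4}}{\sqrt{nB}},\qquad\frac{d^{1/4}}{\sqrt{nB}},\qquad\frac{d^{1/4}}{\sqrt{nB\log2d}}\]
for CGP, filtered and budgeted protocols, respectively.

The filtered rate is attained by point privatization or by outputting $0$. Point privatization also attains the CGP rate when $d\le n$. It remains to give a $B$-CGP protocol with error $O(n^{-1/4}/\sqrt B)$.

The analyst draws $\lfloor n/2\rfloor$ disjoint pairs of users uniformly at random. Each pair runs one shared projection of scale $8/\sqrt B$, which is $B$-CGP. Let $Y_l$ be the product of the two releases of pair $l$, let $Y$ be the average of the $Y_l$, and put $\mu=\|\bar x\|^2$. Given the pairs, the $Y_l$ are independent with second moments $O(B^{-2})$. The conditional mean for a pair $\{i,j\}$ is $\ip{x_i}{x_j}$.

For $l\ne l'$, it follows that $\E[(Y_l-\mu)(Y_{l'}-\mu)]$ is the mean of $(\ip{x_i}{x_j}-\mu)(\ip{x_{i'}}{x_{j'}}-\mu)$ over four distinct random indices. For four independent indices this mean is zero. The two index distributions are within total variation distance $6/n$, so the mean is $O(1/(nB^2))$. Hence $\E(Y-\mu)^2=O(1/(nB^2))$. By Chebyshev's inequality and Fact~\ref{fact:sqrt}, $\sqrt{Y_+}$ has the required error.
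\end{proof}

\begin{remark}
For $n\ge d$, point privatization is thus optimal among all interactive $B$-CGP protocols, on this ball and on every larger one. For $n<d$, our upper bound uses the radius, and we do not determine the rate for larger balls when $n>2$.
\end{remark}

\subsection{Proximity Testing in General Metric Spaces}
Let $(U,\dist)$ be a finite metric space of diameter at least $\tau>0$. A \emph{proximity test} for two users accepts when $x_1=x_2$ and rejects when $\dist(x_1,x_2)\ge\tau$, each with probability at least $0.9$. Let $L(U,\tau)$ be the least Lipschitz constant of a map $F$ from $U$ to Hilbert space such that $\|F(x)-F(y)\|\ge1$ whenever $\dist(x,y)\ge\tau$.

\begin{theorem}\label{thm:metric}
The infimum of the $B$ for which a $B$-CGP proximity test exists is $\Theta(L(U,\tau)^2)$, with constants independent of $U$ and $\tau$.
\end{theorem}
\begin{proof}
An optimal $F$ may be taken to have values in $\R^{|U|}$. Run Algorithm~\ref{alg:distance} on $F(x_1),F(x_2)$, with a constant budget large enough to make the error less than $1/2$. Accept if the output is less than $1/2$. This test is $O(L(U,\tau)^2)$-CGP on $U$.

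Conversely, take a $B$-CGP test. Relative to the transcript law on one fixed input, the law $P_{x,y}$ has a density of the form $a_xb_y$, with one factor for each user. Put $F(x)=\sqrt{a_xb_x}$, a unit vector in $L^2$. Any two densities satisfy $\|\sqrt p-\sqrt q\|_2^2\le\KL(p\|q)$. Changing one user at a time therefore shows that $F$ is $2\sqrt B$-Lipschitz.

Let $\dist(x,y)\ge\tau$. The laws $P_{x,x}$ and $P_{x,y}$ have total variation distance at least $0.8$, so their affinity $\int\sqrt{pq}$ is at most $\sqrt{1-0.8^2}=0.6$. The same holds for $P_{y,x}$ and $P_{y,y}$. As in the Pythagorean lemma of \cite{BJKS},
\[\ip{F(x)}{F(y)}=\int\sqrt{a_xa_y}\sqrt{b_xb_y}\le\frac12\int a_x\sqrt{b_xb_y}+\frac12\int a_y\sqrt{b_xb_y}\le0.6.\]
So $\|F(x)-F(y)\|^2\ge0.8$, and $L(U,\tau)^2\le5B$.
\end{proof}

\subsection{Nearest Neighbor Query}
In the nearest neighbor query of \cite{LY26}, the query point $p$ is public. Now let $p\in\R^d$ be the private point of an additional user $0$. Put $D_j=\|x_j-p\|$ and $D_*=\min_{j\in[n]}D_j$. The error of an answer $j$ is $D_j-D_*$.

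\begin{theorem}\label{thm:nn}
For $n\ge2$, there is a protocol with error $O(\log^{5/2}n/\sqrt B)$ that is $B$-CGP for all $n+1$ users. Every $B$-filtered protocol has error $\Omega(d^{1/4}/\sqrt B)$, and every $B$-budgeted protocol has error $\Omega(d^{1/4}/\sqrt{B\log2d})$.
\end{theorem}
User $0$ selects directions with each of the other users, but only they release projections. She then makes a private selection, and pays for the largest of $n$ random sensitivities. The proof is in Appendix~\ref{app:nn}.

\appendix
\section{Missing proofs}
\subsection{Proofs for Lemmas~\ref{lem:score} and~\ref{lem:interp}}\label{app:score}
Put $a^i_t(u)=\ell^i_t(0,u)$. Changing one input at a time shows that all the laws $P_x$ are equivalent, and that
\[\frac{dP_x}{dP_0}\Big|_{\F_t}=\prod_ia^i_t(x_i),\qquad\ell^i_t(u,u')=\frac{a^i_t(u')}{a^i_t(u)}.\]

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $x_i=u$, $\delta=\|u-u'\|$ and $\ell=\ell^i_t(u,u')$. The CGP guarantee, used in both directions, gives
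\[\E_x\ell^\lambda\le e^{\lambda(\lambda-1)B\delta^2}\qquad\text{for all real }\lambda\notin(0,1).\]
Inputs are projected onto a ball, so every moment of $a^i_t(u)$ and of $1/a^i_t(u)$ under $P_0$ is bounded uniformly in $u$.

For $0<\delta\le1$ and $p\ge1$, take $\lambda=\pm p/\delta$. This gives $\E_xe^{p|\log\ell|/\delta}\le2e^{p(p+1)B}$. By convexity, $|\ell-1|\le\delta e^{|\log\ell|/\delta}$. So $(\ell-1)/\delta$ is bounded in every $L^p(P_x)$. If all inputs other than $x_i$ are $0$, then
\[\E_0|a^i_t(u')-a^i_t(u)|^p=\E_x\bigl[a^i_t(u)^{p-1}|\ell-1|^p\bigr].\]
By Cauchy--Schwarz, $u\mapsto a^i_t(u)$ is thus a bounded Lipschitz map from $\R^d$ to $L^p(P_0)$.

A Lipschitz map from $\R^d$ to a reflexive Banach space is differentiable almost everywhere \cite[Chapter 6]{BL}. Call $u$ regular if these maps are differentiable at $u$ for all $i$, all $t$ and all integers $p\ge2$. Define
\[S^i_t=\nabla a^i_t(x_i)/a^i_t(x_i).\]
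By H\"older's inequality, $(\ell^i_t(x_i,x_i+\delta v)-1)/\delta\to\ip{S^i_t}v$ and $1/\ell^i_t(x_i,x_i+\delta v)\to1$ in every $L^p(P_x)$. This gives \eqref{eq:score}. The process $\ell^i_t$ is a $P_x$-martingale that starts at $1$ and moves only when user $i$ replies. Passing to the limit gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Write $a^i=a^i_T$ and $F(x)=P_x(\mathcal E)=\E_0[\mathbf 1_{\mathcal E}\prod_ia^i(x_i)]$. Let $F_\eta$ be obtained by convolving each $a^i$ with a smooth approximate identity of width $\eta$. Then $F_\eta$ is smooth, with bounded derivatives. The Gaussian interpolation formula \cite{Price} gives
\[\E F_\eta(X^{\theta'})-\E F_\eta(X^\theta)=\sigma^2\int_\theta^{\theta'}\E\sum_{i<j}\sum_{l=1}^d\frac{\partial^2F_\eta}{\partial x_{i,l}\,\partial x_{j,l}}(X^\vartheta)\,d\vartheta.\]
Each factor $a^i$ is differentiated at most once in each term. As $\eta\to0$, the smoothed maps and their gradients converge to $a^i$ and $\nabla a^i$ in $L^n(P_0)$, boundedly and at almost every point of $\R^d$. Each $X_i$ has a density, so dominated convergence applies. At $X^\vartheta=x$, the limit of the double sum is
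\[\sum_{i<j}\E_0\Bigl[\mathbf 1_{\mathcal E}\,\ip{\nabla a^i(x_i)}{\nabla a^j(x_j)}\prod_{k\ne i,j}a^k(x_k)\Bigr]=\E_x[\mathbf 1_{\mathcal E}W].\]
Its absolute value is at most $K$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:carleson}}\label{app:carleson}
\begin{proof}
Assume $V>0$. On adapted processes $z$ with $z_0=0$, define a seminorm by
\[N(z)^2=\E\sum_t\ip{A_tz_{t-1}}{z_{t-1}}.\]
We bound it in two ways. First, charge each new value of $z$ for all later rounds:
\begin{equation}\label{eq:jumps}
N(z)^2\le\sum_{t\ge1}\E\Bigl[\mathbf 1\{z_t\ne z_{t-1}\}\sum_{s>t}\ip{A_sz_t}{z_t}\Bigr]\le\E\sum_{t\ge1}\mathbf 1\{z_t\ne z_{t-1}\}\|z_t\|^2.
\end{equation}
Second, with $w_t=\max_{s\le t}\|z_s\|^2$,
\begin{equation}\label{eq:trace}
N(z)^2\le\E\sum_tw_{t-1}\operatorname{tr}A_t=\sum_{s\ge1}\E\Bigl[(w_s-w_{s-1})\sum_{t>s}\operatorname{tr}A_t\Bigr]\le d\,\E w_T.
\end{equation}

Let $J=\lceil\log_2d\rceil$, and let $r_j=2^{-j}\sqrt{dV}$ for $0\le j\le J$. Define $z^j_0=0$. Set $z^j_t=m_t$ if $\|m_t-z^j_{t-1}\|\ge r_j$, and $z^j_t=z^j_{t-1}$ otherwise. Then $\|m_t-z^j_t\|<r_j$ for all $t$. The increments of $m$ between successive changes of $z^j$ are orthogonal, by optional stopping. So the expected number of changes is at most $\E\|m_T\|^2/r_j^2\le V/r_j^2$. Now write
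\[m=z^0+\sum_{j=1}^J(z^j-z^{j-1})+(m-z^J).\]

The process $z^0$ vanishes unless $m^*=\max_t\|m_t\|$ is at least $r_0$. Hence $\max_t\|z^0_t\|^2\le(m^*)^4/r_0^2$. Doob's inequality gives $\E(m^*)^4\le4V^2$, so \eqref{eq:trace} gives $N(z^0)^2\le4V$.

The process $z^j-z^{j-1}$ has norm at most $3r_j$, and changes at most $2V/r_j^2$ times in expectation. So \eqref{eq:jumps} gives $N(z^j-z^{j-1})^2\le18V$.

Finally, \eqref{eq:trace} gives $N(m-z^J)^2\le dr_J^2\le V$. By the triangle inequality, $N(m)\le(3+5J)\sqrt V$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:select}}\label{app:select}
\begin{proof}
Assume $G\ne\emptyset$. Let $N_t=|G\cap H_t|$ and $e_t=\E N_t$. When our user announces the bit, $e_t=e_{t-1}/2$.

When she announces the functional, $N_t\le(N_{t-1}+|\Delta|)/2$, where $\Delta=\sum_{z\in G\cap H_{t-1}}(-1)^{h(z)}$. Her functional separates any two distinct points of $H_{t-1}$ with probability at least $1/2$. So the conditional mean of $\Delta^2$ given the past is at most $N_{t-1}$, and $e_t\le(e_{t-1}+\sqrt{e_{t-1}})/2$.

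In both cases $\sqrt{e_t}\le(\sqrt{e_{t-1}}+1/2)/\sqrt2$. After $k=\lceil\log_2|G|\rceil$ steps,
\[\sqrt{e_k}\le1+\tfrac12\sum_{j\ge1}2^{-j/2}<\sqrt5.\]
At least $(d-k-1)/2$ of the remaining steps halve $e_t$, and none increases it. Thus
\[\Pr[g\in G]=e_d\le5\cdot2^{(k+1-d)/2}\le10\sqrt{|G|/2^d}.\]

By Hoeffding's inequality, the set $\{g:\ip gv^2>u\}$ has density at most $2e^{-u/2}$. Hence $\Pr[\ip gv^2>u]\le15e^{-u/4}$, and
\[\E e^{\ip gv^2/64}\le1+\frac{15}{64}\int_0^\infty e^{u/64-u/4}\,du=2.\qedhere\]
\end{proof}

\subsection{Proof for the upper bound in Theorem~\ref{thm:distance}(1)}\label{app:pure}
\begin{proof}
Put $s=\sqrt d/\varepsilon$, $v=x_1-x_2$ and $D=\|v\|$. In a stage with parameter $k\le d$, the analyst draws a uniformly random $k\times d$ matrix $\Pi$ with orthonormal rows. User $i$ checks orthonormality and releases $\Pi x_i+Z_i$, where $Z_i$ has density proportional to $e^{-\varepsilon\|z\|/2}$. Two stages are $\varepsilon$-GP.

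With $Z=Z_1-Z_2$, the estimator $Y=\frac dk(\|\Pi v+Z\|^2-\E\|Z\|^2)$ has mean $D^2$. We bound the variances of its three terms. If $k=d$, then $\frac dk\|\Pi v\|^2$ is constant. Otherwise it is $\frac dkD^2$ times a $\mathrm{Beta}(k/2,(d-k)/2)$ variable, and has variance at most $2D^4/k$. The vector $Z_i$ has a uniform direction, and its length is Gamma distributed with shape $k$ and scale $2/\varepsilon$. So $\operatorname{Cov}(Z_i)=4(k+1)\varepsilon^{-2}I$, and
\[\operatorname{Var}\|Z\|^2=2\operatorname{Var}\|Z_1\|^2+4\E\ip{Z_1}{Z_2}^2=O(k^3/\varepsilon^4).\]
Altogether,
\[\operatorname{Var}Y\le C\bigl(\mathbf 1\{k<d\}D^4/k+s^2D^2+s^4k\bigr).\]

Run the first stage with $k=\min(d,k_0)$, for a large constant $k_0$. With probability at least $0.96$ we get $|Y-D^2|\le D^2/2+C_1s^2$, for a constant $C_1\ge1$. In that case $\Lambda=Y_++2C_1s^2$ is of order $D^2+s^2$. Run the second stage with $k=\min(d,\lceil\Lambda/s^2\rceil)$. Its estimator then has variance $O(s^2D^2+s^4)$. Chebyshev's inequality and Fact~\ref{fact:sqrt} give error $O(s)$.
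\end{proof}

\subsection{Proof for Theorem~\ref{thm:nn}}\label{app:nn}
\paragraph{The protocol.} Let $s^2=128/B$, $q=\lceil\log(100n)\rceil$, $b=s\sqrt q$ and $k_0=C_0q^5$, for a large integer constant $C_0$. In a \emph{pass} with parameter $k$, user $0$ runs \textsc{Select} $k$ times with each user $j$, obtaining $g_{j,1},\dots,g_{j,k}$. After run $l$, user $j$ releases $y_{j,l}=\ip{g_{j,l}}{x_j}+\Lap(s\sqrt k)$, and the analyst forwards it to user $0$. She computes
\[\phi_j(p)=\Bigl(\frac1k\sum_l(y_{j,l}-\ip{g_{j,l}}p)^2\Bigr)^{1/2}.\]
After a first pass with $k=k_0$, she releases $Y=\min_j\phi_j(p)+\Lap(b)$. A second pass uses $k=\max(k_0,\lceil Y^2/s^2\rceil)$. She then outputs $j$ with probability proportional to $e^{-\phi_j(p)/(2b)}$, which is the exponential mechanism \cite{MT}.

\paragraph{Privacy.} By Theorem~\ref{thm:shared}, a pass costs $B/2$ for each user $j\ge1$. For user $0$, fix $p\ne p'$ at distance $\delta$. Whatever values $y_{j,l}$ she receives,
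\[|\phi_j(p)-\phi_j(p')|^2\le\xi_j^2:=\frac1k\sum_l\ip{g_{j,l}}{p-p'}^2.\]
Lemma~\ref{lem:select} and convexity give $\E e^{\xi_j^2/(64\delta^2)}\le2$. So $\xi=\max_j\xi_j$ satisfies $\E e^{\xi^2/(64\delta^2)}\le2n\le e^q$. By Jensen's inequality, $\E e^{\xi^2/(64q\delta^2)}\le e$. Her release after either pass has density ratio within $e^{\pm\xi/b}$. By Lemma~\ref{lem:random}, each pass with its release costs her $64q/b^2=B/2$.

\paragraph{Accuracy.} The variable $w=y_{j,l}-\ip{g_{j,l}}p$ has second moment $\mu_j=D_j^2+2s^2k$. Khintchine's inequality and the Laplace moments give $\|w^2\|_{L^q}\le Cq^2\mu_j$. By symmetrization and Khintchine's inequality again,
\[\|\phi_j^2-\mu_j\|_{L^q}\le C\sqrt{q/k}\,q^2\mu_j.\]
Take $C_0$ large, and apply Markov's inequality and a union bound. In each pass, with probability at least $1-ne^{-q}\ge0.99$,
\[|\phi_j^2-\mu_j|\le\eta\mu_j\quad\text{for all }j,\qquad\text{where }\eta=\tfrac12\sqrt{k_0/k}\le\tfrac12.\]
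With probability at least $0.99$, the noise in $Y$ has size at most $5b\le s\sqrt{k_0}/2$. With probability at least $0.99$, the output $j$ satisfies $\phi_j\le\min_i\phi_i+2bq$. Assume all four events hold.

Then $Y$ is of order $D_*+s\sqrt{k_0}$, and so is $s\sqrt k$ in the second pass. In that pass $\mu_*=\min_i\mu_i=O(s^2k)$, and $bq=O(s\sqrt{k_0})$. From $(1-\eta)\mu_j\le(\sqrt{(1+\eta)\mu_*}+2bq)^2$ we obtain
\[D_j^2-D_*^2=\mu_j-\mu_*=O\bigl(\eta\mu_*+bq\sqrt{\mu_*}+b^2q^2\bigr)=O\bigl(s\sqrt{k_0}\,(D_*+s\sqrt{k_0})\bigr).\]
By Fact~\ref{fact:sqrt}, $D_j-D_*=O(s\sqrt{k_0})=O(\log^{5/2}n/\sqrt B)$.

\paragraph{Lower bounds.} Let $K$ be the two-user bound from part 2 or 3 of Theorem~\ref{thm:overlap}, and let $\sigma^2=1/(10K)$. Draw $p,x_1,x_2$ independently from $\mathcal N(0,\sigma^2I)$. Place the other users at a fixed point whose distance from $p$ exceeds $\sigma\sqrt d$ with probability at least $0.99$. One of the indices $1,2$ is output with probability at most $1/2$, say index $1$.

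Regard users $2,\dots,n$ as part of the analyst, and apply Lemma~\ref{lem:interp} to users $0$ and $1$ with $\theta=0$ and $\theta'=1$. Letting $R$ and $T$ grow shows that index $1$ is output with probability at most $0.6$ when $p=x_1$. In that experiment $D_1=0$, and with probability at least $0.9$ every other $D_j$ is at least $\sigma\sqrt d/20$. A protocol with smaller error would output $1$ with probability at least $0.8$. Hence the error is at least $\sigma\sqrt d/20=\Omega(\sqrt{d/K})$, which gives both lower bounds. \qed

\end{document}
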